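# Sharp network and step-size conditions for distributed constrained optimization via proximal minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed proximal algorithm of Margellos, Falsone, Garatti and Prandini. It is known to converge under square summable steps, bounded intercommunication intervals, and compact constraint sets with a common interior point. We weaken all of these requirements without changing the algorithm. For doubly stochastic networks with self-weights bounded away from zero, we characterize the networks and steps for which the agents approach the optimal set, with no constraint qualification. We also give a sufficient condition, with the best possible exponent, for convergence to a single optimizer. For fixed or slowly varying undirected networks we obtain the exact condition: non-increasing steps $c(k)$ guarantee convergence to an optimizer if and only if $\sum_k c(k)=\infty$ and $c(k)=O(1/\sqrt k)$. At this threshold the last iterate has error $O(1/\sqrt k)$. An example shows that the threshold step can fail when the weights switch.

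## I. Introduction

In multi-agent optimization, each agent knows one term of the objective and one constraint set, and must find a common optimal decision by talking to its neighbors. A simple scheme was proposed in [1]: every agent averages the estimates it receives and then takes a proximal step on its own problem. Theorem 1 of [1] shows that all estimates converge to the same optimizer. Here we ask which networks and step sizes actually deliver this conclusion.

### A. Contributions of this work

We first treat general time-varying networks. Time is divided into *epochs*, each ending once every cut of the network has carried a unit of weight, and $\tau_r$ denotes the sum of the steps in epoch $r$. The agents approach the optimal set of every problem with a bounded optimal set exactly when $\tau_r\to0$ and $\sum_r\tau_r=\infty$. If also $\sum_r\tau_r^2<\infty$, they converge to one optimizer, under a regularity condition weaker than the existence of an interior point. This contains [1, Theorem 1]. It also allows unbounded constraint sets, non-monotone steps, vanishing link weights and unbounded intercommunication intervals. On no network can the exponent 2 be increased.

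We then consider undirected networks whose weights are constant or have finite total variation. Here square summability is not the true boundary. The necessary and sufficient condition is $c(k)=O(1/\sqrt k)$, together with non-summability, in every dimension $n\ge2$. No smoothness or growth condition on the objectives is needed.

### B. Related work

The setting goes back to [2]. For different local sets and time-varying networks, [3] analyzes a subgradient averaging scheme. It obtains convergence of the iterates for square summable steps, and an $O(\ln k/\sqrt k)$ rate for running averages under steps of order $1/\sqrt k$. Similar rates under regularity of the constraints are given in [4] for fixed networks. The recent paper [6] gives a last-iterate bound of the same order for the decentralized stochastic subgradient method with these steps. Growing communication intervals appear in [7]. Schemes with additional tracking variables, such as [17], are different algorithms and are not considered here.

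In [5], convergence of the projected subgradient method is stated for all vanishing non-summable steps, under uniform connectivity. Our results show that, for the proximal scheme, such steps guarantee approach to the optimal set but do not guarantee convergence to a point.

On a fixed undirected network the algorithm is a proximal-gradient method for a penalized problem; see [8]. For such methods, convergence of the iterates is known under the Attouch–Czarnecki condition [9], [10], which here amounts to $\sum_kc(k)^2<\infty$. In particular, [10, Theorem 2.3] covers steps of order $k^{-p}$ with $1/2<p\le1$. Our Theorem 2 covers the critical case and shows that nothing beyond it is possible. Table I compares our results with [1].

**Table I. Guarantees for the proximal algorithm.**

| Result | Network | Steps | Conclusion |
|---|---|---|---|
| [1] | uniformly connected | $\sum c=\infty$, $\sum c^2<\infty$ | one optimizer |
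| Theorem 1, part 1 | general | iff $\sum\tau_r=\infty$, $\tau_r\to0$ | optimal set |
| Theorem 1, part 2 | general | $\sum\tau_r=\infty$, $\sum\tau_r^2<\infty$ | one optimizer |
| Theorem 2 | undirected, finite variation | iff $\sum c=\infty$, $c=O(1/\sqrt k)$ | one optimizer |

Several of our tools have precedents. Measuring connectivity by flows across cuts comes from the consensus literature [11], [12]. Regularity of all subfamilies of sets is used for random projections in [13]. Proposition 2 follows a classical level-set argument, also used in [5]. Comparing the Lyapunov functions of two optimizers is a variant of Opial's argument, used in [14] for Nesterov's method. The main new ingredients are the estimate of Lemma 2, the Lyapunov function (16), and the two non-convergence constructions.

### C. Structure of the paper

Section II gives the set-up and states the results. Section III presents the example with switching weights. Section IV contains the convergence analysis, and Section V concludes. The preparatory lemmas are proved in the Appendix.

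### Notation

Norms of vectors are Euclidean, and matrices carry the induced norm. Bold letters denote stacked vectors $\mathbf x=(x_1,\dots,x_m)\in(\mathbb R^n)^m$, on which an $m\times m$ matrix acts by $(A\mathbf x)_i=\sum_ja_{ij}x_j$. We write $\mathbf C$ for the subspace $\{x_1=\dots=x_m\}$ and $\Pi$ for the orthogonal projection onto $\mathbf C^\perp$. A *cut* is a non-empty proper subset of $\{1,\dots,m\}$.

## II. Distributed constrained convex optimization

### A. Problem set-up and algorithm

A network of $m\ge2$ agents is to solve
$$\mathcal P:\quad\min_{x\in\mathbb R^n}\ \sum_{i=1}^mf_i(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^mX_i .$$
Starting from any $x_i(0)\in X_i$, and using steps $c(k)>0$, the algorithm of [1] sets
$$x_i(k+1)=\arg\min_{x\in X_i}\ f_i(x)+\frac1{2c(k)}\Big\|x-\sum_{j=1}^ma_{ij}(k)x_j(k)\Big\|^2.\tag{1}$$
A sequence generated by (1) is called a *run*. The next two assumptions hold throughout the paper.

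**Assumption 1 (Convexity).** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $X_i$ is closed and convex, and the set $X^*$ of optimizers of $\mathcal P$ is non-empty.

**Assumption 2 (Weights).** Each $A(k)=[a_{ij}(k)]$ is doubly stochastic, and $a_{ii}(k)\ge\eta$ for all $i,k$ and some $\eta\in(0,1)$.

Let $f^*$ be the optimal value, and put
$$\mathbf X=\prod_iX_i,\qquad\mathbf X^*=\{(x,\dots,x):x\in X^*\},\qquad F(\mathbf x)=\sum_if_i(x_i)-f^*.$$
A run *approaches the optimal set* if $\operatorname{dist}(\mathbf x(k),\mathbf X^*)\to0$; this includes asymptotic consensus. It *converges to an optimizer* if all $x_i(k)$ tend to the same point of $X^*$, which is the conclusion of [1, Theorem 1].

### B. Structural assumptions and communication epochs

The following assumptions are used only where stated.

**Assumption 3 (Multipliers).** There is $\mathbf u\in\mathbf C^\perp$ with $F(\mathbf x)\ge\langle\mathbf u,\mathbf x\rangle$ for all $\mathbf x\in\mathbf X$.

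**Assumption 4 (Regularity).** For every bounded set $B$ there is $\kappa$ such that, for all $x\in B$ and all non-empty $S\subseteq\{1,\dots,m\}$,
$$\operatorname{dist}(x,X_S)\le\kappa\max_{i\in S}\operatorname{dist}(x,X_i),\qquad\text{where } X_S=\bigcap_{i\in S}X_i .$$

Both hold if the feasible set has an interior point, as assumed in [1], and both hold if all $X_i$ are polyhedra. In either case the subdifferential sum rule [15, Theorem 23.8] provides, at an optimizer $x^*$, vectors $u_i\in\partial f_i(x^*)+N_{X_i}(x^*)$ with zero sum, where $N$ denotes the normal cone. This gives Assumption 3. For polyhedra, Assumption 4 is Hoffman's bound [16]. If instead the ball of radius $\rho$ about $\bar x$ is feasible and $d=\max_{i\in S}\operatorname{dist}(x,X_i)$, then $(d\bar x+\rho x)/(d+\rho)\in X_S$, as in [2]. Hence $\operatorname{dist}(x,X_S)\le d\|x-\bar x\|/\rho$.

**Assumption 5 (Slowly varying undirected network).** The matrices $A(k)$ are symmetric, $\sum_k\|A(k+1)-A(k)\|<\infty$, and the graph of $\lim_kA(k)$ is connected.

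This includes every fixed connected network with symmetric weights.

The *flow* across a cut $S$ at time $k$ is $W_S(k)=\sum_{i\in S,\,j\notin S}a_{ij}(k)$. Set $t_0=0$ and
$$t_{r+1}=\min\Big\{t>t_r:\ \sum_{k=t_r}^{t-1}W_S(k)\ge1\text{ for every cut }S\Big\},\qquad\tau_r=\sum_{k=t_r}^{t_{r+1}-1}c(k).$$
Epoch $r$ consists of the iterations $t_r\le k<t_{r+1}$. If no such $t$ exists, then $t_{r+1}=\infty$ and this epoch is the last one. Our basic condition is
$$\text{all epochs are finite},\qquad\tau_r\to0,\qquad\sum_r\tau_r=\infty.\tag{2}$$

### C. Statement of the main convergence results

**Theorem 1.** *Fix the weights and the steps.*

1. *Every run of every problem with bounded $X^*$ approaches the optimal set if and only if (2) holds.*
2. *Suppose that (2) holds and $\sum_r\tau_r^2<\infty$. Under Assumptions 3 and 4, every run converges to an optimizer. Assumption 4 can be dropped if the epochs have bounded length.*
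3. *Conversely, suppose that every run of every problem with $n=2$ and $X_1=\dots=X_m=[-1,1]^2$ converges to an optimizer. Then (2) holds and*
$$\sup_{a>0}\ a^2\,\#\{r:\tau_r\ge a\}<\infty.\tag{3}$$

Under the hypotheses of [1], every cut is crossed by a link of weight at least $\eta$ in any $T$ consecutive iterations. Epochs then have length at most $T\lceil1/\eta\rceil$, so part 2 implies [1, Theorem 1]. On those networks, the existence of multipliers replaces both compactness and the interior point.

Condition (3) implies $\sum_r\tau_r^p<\infty$ for every $p>2$, so the exponent in part 2 is optimal. As an illustration, let $c(k)=(k+1)^{-p}$ and let the length of epoch $r$ be of exact order $t_r^\theta$, where $0\le\theta<1$. Then $\tau_r$ is of order $r^{-(p-\theta)/(1-\theta)}$. Approach to the optimal set is guaranteed exactly for $\theta<p\le1$. Convergence to an optimizer is guaranteed for $(1+\theta)/2<p\le1$, and fails for some problem if $p<(1+\theta)/2$.

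Under Assumption 5 we close the gap between parts 2 and 3.

**Theorem 2.** *Let Assumption 5 hold and let $c(k)$ be non-increasing. The following are equivalent.*

1. *Every run of every problem satisfying Assumption 3, in any dimension, converges to an optimizer.*
2. *The same holds for all problems with $n=2$ and $X_1=\dots=X_m=[-1,1]^2$.*
3. *$\sum_kc(k)=\infty$ and $\sup_k\sqrt k\,c(k)<\infty$.*

*If $\sqrt{k+1}\,c(k)$ stays between two positive constants, then under Assumption 3 every run also satisfies*
$$\Big|\sum_if_i(x_i(k))-f^*\Big|+\max_{i,j}\|x_i(k)-x_j(k)\|=O(1/\sqrt k).\tag{4}$$

**Remark 1.** The scenario programs of [1] are instances of $\mathcal P$, with $X_i$ the intersection of the sampled constraints of agent $i$. Both theorems therefore apply to them, and extend Corollaries 1 and 2 of [1].

## III. An example with switching weights

Finite variation cannot be removed from Theorem 2, even on networks that meet all the requirements of [1].

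**Proposition 1.** *There are a problem with $m=4$, $n=3$ and polyhedral constraint sets, symmetric weights on a fixed connected graph with all non-zero entries at least $1/100$, and non-increasing non-summable steps $c(k)=O(1/\sqrt k)$, such that no run converges to an optimizer.*

*Proof.* **Steps.** Phase $j\ge1$ consists of $c_j^{-2}$ iterations with step $c_j=200^{-j}$. Then $\sum_kc(k)=\infty$ and $(k+1)c(k)^2\le2$.

Group the phases into consecutive layers, with $\ell$ phases in layer $\ell$. If $j$ is the $i$-th phase of layer $\ell$, let $\theta_j\in\mathbb R^2$ be the unit vector at angle $\pi/6+i/(2\ell)$, and put
$$\rho_j=1+1/\ell,\qquad g_j=\rho_j\theta_j,\qquad\epsilon_j=1/\ell^2.$$
Both $1-\cos(1/(2\ell))$ and $1/\ell-1/(\ell+1)$ are at least $1/(10\ell^2)$. Therefore
$$(g_j-g_l)^\top\theta_j\ge\epsilon_j/10\quad(l>j),\qquad(g_j-g_l)^\top\theta_j\ge\rho_j-\rho_l\ge-(j-l)\epsilon_l\quad(l<j).$$
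Since $\sum_j\epsilon_j=\infty$, we can also split the phases into consecutive finite blocks with $\sum\epsilon_j\ge200$ in each. Let $s_j=\pm1$ be constant on each block and alternate between blocks.

**Problem.** Write $x=(\xi,y)\in\mathbb R\times\mathbb R^2$, and define
$$h_j(\xi,y)=g_j^\top y-\epsilon_jc_j(2+s_j\xi)/10,\qquad h=\sup_jh_j .$$
Take $f_1=-3y^{[1]}$, $f_2=-3y^{[2]}$, $f_3=h$ and $f_4=0$, where superscripts denote coordinates. Take $X_1=X_2=X_3=[-1,1]\times\mathbb R^2$ and $X_4=[-1,1]\times\{0\}$. Since $h=0$ on $X_4$, we have $X^*=X_4$.

In phase $j$ put $\bar y_3=8(3-\rho_j)c_j\theta_j$, whose length lies between $8c_j$ and $16c_j$. At the points $(\xi,\bar y_3)$ with $|\xi|\le1$,
$$h_j-h_l\ge(0.8-0.3)c_j\epsilon_j\quad(l>j),\qquad h_j-h_l\ge\Big(\frac{200^{j-l}}{10}-16(j-l)-0.3\Big)c_j\epsilon_l\quad(l<j).$$
Both bounds are at least $c_j\epsilon_j/2$. As $\|g_j-g_l\|\le4$, we have $h=h_j$ near every point with $|\xi|\le1$ and $\|y-\bar y_3\|\le c_j\epsilon_j/10$.

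**Weights.** In phase $j$ use the symmetric stochastic matrix with $a_{12}=0$ and
$$a_{i3}=\theta_j^{[i]}/8,\quad a_{i4}=(1-\theta_j^{[i]})/8\quad(i=1,2),\qquad a_{34}=(2-\theta_j^{[1]}-\theta_j^{[2]})/8 .$$
All angles lie in $[\pi/6,\pi/3]$, so the non-zero entries exceed $1/100$. The leading $3\times3$ block has eigenvalues $7/8$ and $1-(3\pm\sqrt5)/16$, and hence norm less than $0.96$.

**Dynamics.** Let $\bar y_i=\theta_j^{[i]}\bar y_3+24c_je_i$ for $i=1,2$, where $e_1,e_2$ are the coordinate vectors, and let $\bar y_4=0$. Substitution gives
$$(A\bar{\mathbf y})_i+3c_je_i=\bar y_i\quad(i=1,2),\qquad(A\bar{\mathbf y})_3-c_jg_j=\bar y_3 .$$
So (1) leaves these $y$-components unchanged, whatever the $\xi$-components are. Compare any state with the state having the same $\xi$-components and the $y$-components $\bar{\mathbf y}$. Proximal maps are non-expansive and $y_4\equiv0$, so
$$\|\mathbf y(k+1)-\bar{\mathbf y}\|\le0.96\,\|\mathbf y(k)-\bar{\mathbf y}\|.$$
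Since $\|\bar{\mathbf y}\|=O(c_j)$ is summable over $j$, the errors at the beginnings of the phases are bounded. After $O(j)$ iterations of phase $j$, agent 3 therefore stays in the region where $h=h_j$.

Suppose that the run converges to an optimizer $(\xi^*,0)$, and choose $s\in\{-1,1\}$ with $s\ne\xi^*$. Eventually no $\xi_i(k)$ equals $s$, so the constraints can only increase $s\sum_i\xi_i$. Averaging preserves this sum. Over a late phase with $s_j=s$, it thus increases by at least
$$c_j^{-2}\cdot\epsilon_jc_j^2/10-O(jc_j)\ge\epsilon_j/20 .$$
Over a late block of sign $s$ it increases by at least $10$. This is impossible, since it lies in $[-4,4]$. ∎

## IV. Convergence analysis and proofs of Theorems 1 and 2

### A. Preparatory results

We use the following standard fact. If non-negative sequences satisfy $U_{k+1}\le(1+b_k)U_k-d_k+b_k'$ with $\sum_k(b_k+b_k')<\infty$, then $U_k$ converges and $\sum_kd_k<\infty$.

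The optimality condition of (1) reads
$$c(k)\big(F(\mathbf x(k+1))-F(\mathbf y)\big)+\langle\mathbf x(k+1)-A(k)\mathbf x(k),\,\mathbf x(k+1)-\mathbf y\rangle\le0\quad\text{for all }\mathbf y\in\mathbf X.\tag{5}$$
Define
$$q(k)=\sum_{i,j}a_{ij}(k)\|x_i(k)-x_j(k)\|^2+\|\mathbf x(k+1)-A(k)\mathbf x(k)\|^2,\qquad Q_r=\sum_{k=t_r}^{t_{r+1}-1}q(k).$$
When the $X_i$ are compact, $L>0$ denotes a Lipschitz constant of $F$ on $\mathbf X$.

**Lemma 1.** *The distance between two runs is non-increasing. For $\mathbf z\in\mathbf X^*$,*
$$\|\mathbf x(k+1)-\mathbf z\|^2+\eta q(k)+2c(k)F(\mathbf x(k+1))\le\|\mathbf x(k)-\mathbf z\|^2.\tag{6}$$
*If the $X_i$ are compact, then for $\mathbf y\in\mathbf X$,*
$$\|\mathbf x(k+1)-\mathbf y\|\le\|\mathbf x(k)-\mathbf y\|+\|A(k)\mathbf y-\mathbf y\|+Lc(k).\tag{7}$$

The next estimate replaces the geometric mixing bound used in [1]. Its first part does not depend on the length of the epoch.

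**Lemma 2.** *Let the $X_i$ be compact and put $\varepsilon_r=\sqrt{Q_r}+L\tau_r$. There is a non-decreasing function $\Omega$, depending only on the sets $X_i$ and satisfying $\Omega(0^+)=0$, with the following property. For every run and every finite epoch $r$, some $\mathbf y_r\in\mathbf X\cap\mathbf C$ satisfies*
$$\|\mathbf x(k)-\mathbf y_r\|\le\Omega(\varepsilon_r),\qquad t_r\le k\le t_{r+1}.$$
*If Assumption 4 holds, or if the epochs have bounded length, then $\|\Pi\mathbf x(k)\|\le K\varepsilon_r$ for these $k$, with $K$ independent of $r$ and of the run.*

For the necessity statements we use the vector $v=(1,\dots,1,1-m)\in\mathbb R^m$.

**Lemma 3.** *Let the iterations $t\le k<t'$ belong to one epoch, finite or not. Suppose that scalars $y_i(k)$ satisfy, for these $k$,*
$$y_i(k+1)=\sum_ja_{ij}(k)y_j(k)-c(k)\big(v_i+s_i(k)\big),\qquad|s_i(k)|\le\frac1{2m}.\tag{8}$$
*With $Y(k)=\max_i|y_i(k)|$, we then have $\sum_{k=t}^{t'-1}c(k)\le8m\max_{t\le k\le t'}Y(k)$.*

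### B. Algorithm analysis on general networks

#### 1) Compact constraint sets

**Proposition 2.** *Let the $X_i$ be compact and let (2) hold.*

*(a) Fix $\delta>0$, and let $\gamma>0$ be such that $F(\mathbf y)\ge\gamma$ whenever $\mathbf y\in\mathbf X\cap\mathbf C$ and $\operatorname{dist}(\mathbf y,\mathbf X^*)\ge\delta$. Every run stays within $4\delta$ of $\mathbf X^*$ after a time that depends on the objectives only through $L$ and $\gamma$. A run started in $\mathbf X^*$ at a sufficiently late time $t_r$ always stays within $4\delta$ of $\mathbf X^*$.*

*(b) Under the hypotheses of Theorem 1, part 2, every run converges to an optimizer. A run started at $\mathbf z\in\mathbf X^*$ at a sufficiently late time $t_r$ always stays within $1/2$ of $\mathbf z$.*

*Proof.* (a) Such a $\gamma$ exists by compactness. Let $D$ be the diameter of $\mathbf X$, so that $|F|\le LD$ on $\mathbf X$. Choose $\varepsilon>0$ with $\Omega(2\varepsilon)\le\min\{\delta,\gamma/(2L)\}$. Then choose $r_0$ such that
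$$L\tau_r\le\min\{\varepsilon,\delta\},\qquad(2LD+\gamma)\tau_r\le\eta\varepsilon^2\qquad\text{for }r\ge r_0 .$$
Let $d_r=\operatorname{dist}(\mathbf x(t_r),\mathbf X^*)$. Summing (6) over epoch $r$ gives
$$d_{r+1}^2\le d_r^2-\eta Q_r-2\sum_{k=t_r}^{t_{r+1}-1}c(k)F(\mathbf x(k+1)).$$

We claim that $d_{r+1}^2\le d_r^2-\gamma\tau_r$ whenever $r\ge r_0$ and $d_r\ge2\delta$. If $Q_r\ge\varepsilon^2$, this follows from $|F|\le LD$. Otherwise $\varepsilon_r\le2\varepsilon$, and the point $\mathbf y_r$ of Lemma 2 is at distance at least $\delta$ from $\mathbf X^*$. Then $F(\mathbf x(k+1))\ge\gamma-L\Omega(2\varepsilon)\ge\gamma/2$ throughout the epoch, and the claim follows.

By (7), $\operatorname{dist}(\mathbf x(k),\mathbf X^*)\le d_r+\delta$ for $t_r\le k\le t_{r+1}$ and $r\ge r_0$. Together with the claim, this shows that once $d_r\le3\delta$ for some $r\ge r_0$, the same holds for all later $r$, and the run stays within $4\delta$ of $\mathbf X^*$. By the claim again, this happens at the latest when $\gamma\sum_{s=r_0}^{r-1}\tau_s>D^2$.

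(b) Assumption 3 gives $F(\mathbf x)\ge-\|\mathbf u\|\|\Pi\mathbf x\|$. By (6) and Lemma 2, for $\mathbf z\in\mathbf X^*$,
$$\|\mathbf x(t_{r+1})-\mathbf z\|^2-\|\mathbf x(t_r)-\mathbf z\|^2\le-\eta Q_r+2K\|\mathbf u\|\tau_r\big(\sqrt{Q_r}+L\tau_r\big)\le K'\tau_r^2,$$
where $K'=K^2\|\mathbf u\|^2/\eta+2KL\|\mathbf u\|$. So $\|\mathbf x(t_r)-\mathbf z\|$ converges for every $\mathbf z\in\mathbf X^*$. By (a), $\mathbf x(t_r)$ has a cluster point in $\mathbf X^*$, which is then its limit. By (7) and $\tau_r\to0$, the whole run has this limit.

A run started at $\mathbf z$ at time $t_r$ stays within $(K'\sum_{s\ge r}\tau_s^2)^{1/2}+L\sup_{s\ge r}\tau_s$ of $\mathbf z$. This bound tends to zero as $r\to\infty$. ∎

#### 2) Removing compactness

Fix $x^*\in X^*$ and let $B_R$ be the closed ball of radius $R$ about it. Let $\mathcal P_R$ be the problem with constraint sets $X_i\cap B_R$. Its optimal set is $X^*\cap B_R$, and it inherits Assumption 3. It also inherits Assumption 4: project first onto $B_R$ and then onto $X_S$, noting that the second projection maps $B_R$ into itself.

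A run of $\mathcal P$ that stays in $B_R$ is a run of $\mathcal P_R$. By convexity, a run of $\mathcal P_R$ that stays in the interior of $B_R$ is a run of $\mathcal P$.

**Proof of Theorem 1, sufficiency in parts 1 and 2.** For part 1, choose $R$ with $X^*\subseteq B_{R-1}$ and take $\delta=1/8$. For part 2, take $R=1$. By Proposition 2, the run of $\mathcal P_R$ started at $(x^*,\dots,x^*)$ at a late time $t_r$ stays in the interior of $B_R$. It is therefore a bounded run of $\mathcal P$.

By Lemma 1, every run of $\mathcal P$ is then bounded, and so is a run of $\mathcal P_{R'}$ for some $R'$. Applying Proposition 2 to $\mathcal P_{R'}$ gives both conclusions. ∎

#### 3) Necessity

**Proof of Theorem 1, necessity in part 1.** Take $n=1$ and $X_i=[-1,1]$. If $\sum_kc(k)<\infty$, let $f_i(y)=\epsilon y$ with $0<\epsilon\sum_kc(k)<1$. The run started at $0$ stays away from the optimizer $-1$. Hence $\sum_kc(k)=\infty$.

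Next let $f_i(y)=v_iy+y^2/2$, so that $X^*=\{0\}$. If $Y(k)\to0$, then (8) holds for large $k$ with $s_i(k)=y_i(k+1)$. By Lemma 3, an infinite epoch would force $\sum_kc(k)<\infty$. So all epochs are finite, and Lemma 3 gives $\tau_r\to0$. ∎

**Proof of Theorem 1, part 3.** Adding a coordinate on which the objectives do not depend, the preceding proof gives (2). Suppose that (3) fails. Since $\tau_r\to0$, this means that
$$\limsup_{a\downarrow0}\ a^2\,\#\{r:\tau_r\ge a\}=\infty.\tag{9}$$

*A family of problems.* Write $x=(\xi,y)\in[-1,1]^2$ and $b_l=2^{-l}/(4m)$. For a sequence $1=a_0>a_1>\dots>0$, let
$$f_i(\xi,y)=v_iy+\frac{y^2}2+\sum_{l\ge1}b_l\max\big\{0,\ |y|-a_l(2+(-1)^l\xi)\big\}.\tag{10}$$
For every such sequence, $X^*=[-1,1]\times\{0\}$ and $F\ge\frac12\operatorname{dist}(\cdot,\mathbf X^*)^2$ on $\mathbf X\cap\mathbf C$. One Lipschitz constant serves for the whole family.

By Proposition 2(a), for each $a>0$ there is thus an index $r(a)$, independent of the sequence $(a_l)$, such that $Y(k)<\min\{a,1/(4m)\}$ for $k\ge t_{r(a)}$. At these times (8) holds, and consequently $Y(k+1)\le Y(k)+mc(k)$.

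*Choice of the scales.* We choose $a_l$ and finite windows of iterations $J_l$ recursively, with $J_0=\emptyset$. Put $r_l=\max\{l,r(a_{l-1})\}$. By (9), there is $a_l<a_{l-1}$ such that $N_l=\#\{r\ge r_l:\tau_r\ge48ma_l\}$ satisfies
$$b_l(a_l^2N_l-1)\ge m(2m+2),\qquad\text{and}\qquad a_l\sum_{k\in J_{l-1}}c(k)\le1.\tag{11}$$
Let $J_l$ be the union of the epochs from $r_l$ to the last one counted in $N_l$.

*The $l$-th term acts for a long time.* Call $k\in J_l$ *active* if $Y(k+1)>3a_l$, and let $\mu_l$ be the sum of $c(k)$ over the active $k$. The quantity $e(k)=\max\{0,Y(k)-3a_l\}\le1$ increases only at active iterations, and then by at most $mc(k)$. Its total variation over $J_l$ is therefore at most $1+2m\mu_l$.

Consider one of the $N_l$ epochs. If all its iterations are active, it contributes at least $3a_l$ to $\mu_l$. Otherwise $e$ vanishes at some time in $[t_r,t_{r+1}]$. By Lemma 3 it is also at least $3a_l$ at some time in this interval, so the epoch contributes at least $3a_l$ to the variation. Hence $3a_lN_l\le1+3m\mu_l$, and (11) gives
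$$b_la_l\mu_l\ge2m+2 .$$

*Non-convergence.* Suppose that a run converges to $(\xi^*,0)$. Choose $s\in\{-1,1\}$ with $s\ne\xi^*$, and a large $l$ with $(-1)^l=s$. We track $s\sum_i\xi_i$ over $J_l$, using the optimality conditions of (1).

- Averaging preserves it. The constraints can only increase it, because no $\xi_i$ equals $s$.
- The terms of (10) with index below $l$ vanish near the iterates, because $Y<a_{l-1}$.
- The $l$-th term never decreases it, and increases it by at least $b_la_lc(k)$ at each active iteration.
- The remaining terms change it by at most $a_{l+1}c(k)$ per iteration, and so by at most $1$ in total, by (11).

The total increase is at least $2m+1$. This is impossible, since the quantity lies in $[-m,m]$. ∎

### C. Algorithm analysis at the critical step size

In this subsection, Assumptions 3 and 5 hold, and $c(k)$ is non-increasing and satisfies condition 3 of Theorem 2.

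#### 1) A scaled energy

Let $\Psi_k(\mathbf x)=\frac12\langle\mathbf x,(I-A(k))\mathbf x\rangle$. After discarding finitely many iterations and renumbering, there are $\alpha,\sigma>0$ such that
$$c(k)\le\min\{1,\alpha/\sqrt{k+1}\},\qquad\Psi_k(\mathbf x)\ge\sigma\|\Pi\mathbf x\|^2 .$$
Then $\Psi_{k+1}\le(1+\beta_k)\Psi_k$, where $\beta_k=\|A(k+1)-A(k)\|/(2\sigma)$ is summable. Put $\nu=\|\mathbf u\|^2/(2\sigma)$ and
$$E_k(\mathbf x,p)=\nu+pF(\mathbf x)+p^2\Psi_k(\mathbf x),\qquad\mathbf x\in\mathbf X,\ p\ge0 .$$
This function has three properties.

- **(E1)** $E_k(\mathbf x,p)\ge\frac12p^2\Psi_k(\mathbf x)\ge0$, because $F(\mathbf x)\ge-\|\mathbf u\|\|\Pi\mathbf x\|$. Consequently $E_{k+1}\le(1+2\beta_k)E_k$.
- **(E2)** $E_k((1-\lambda)\mathbf z+\lambda\mathbf x,p)\le E_k(\mathbf x,\lambda p)$ for $\mathbf z\in\mathbf X^*$ and $\lambda\in[0,1]$. Indeed, $F$ is convex with $F(\mathbf z)=0$, and $\Psi_k$ is quadratic and invariant under translations in $\mathbf C$.
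- **(E3)** If $\theta\in[0,1]$, $p=(1-\theta)p'+\theta p''>0$ and $p\mathbf x=(1-\theta)p'\mathbf x'+\theta p''\mathbf x''$, then $E_k(\mathbf x,p)\le(1-\theta)E_k(\mathbf x',p')+\theta E_k(\mathbf x'',p'')$. This follows from convexity of $F$ and $\Psi_k$, since $p^2\Psi_k(\mathbf x)=\Psi_k(p\mathbf x)$.

Write $\Delta_k=\mathbf x(k+1)-\mathbf x(k)$ and
$$H_k=c(k)F+\Psi_k=c(k)^2\big(E_k(\cdot,1/c(k))-\nu\big).$$

**Lemma 4.** *For all $\mathbf y\in\mathbf X$,*
$$2\big(H_k(\mathbf x(k+1))-H_k(\mathbf y)\big)+\|\mathbf x(k+1)-\mathbf y\|^2+(2\eta-1)\|\Delta_k\|^2\le\|\mathbf x(k)-\mathbf y\|^2.\tag{12}$$
*Moreover, $\sum_k\|\Delta_k\|^2<\infty$.*

*Proof.* Abbreviate $A=A(k)$, $\mathbf x=\mathbf x(k)$ and $\mathbf x^+=\mathbf x(k+1)$. Insert $\mathbf x^+-A\mathbf x=(I-A)\mathbf x^++A\Delta_k$ in (5), and expand both inner products using the symmetry of $A$. This gives
$$2\big(H_k(\mathbf x^+)-H_k(\mathbf y)\big)+\|\mathbf x^+-\mathbf y\|^2+\langle\Delta_k,A\Delta_k\rangle\le\langle\mathbf x-\mathbf y,A(\mathbf x-\mathbf y)\rangle .$$
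By Gershgorin's theorem, the eigenvalues of $A$ lie in $[2\eta-1,1]$, and (12) follows. Taking $\mathbf y=\mathbf x$ yields
$$H_k(\mathbf x(k+1))+\eta\|\Delta_k\|^2\le H_k(\mathbf x(k)).\tag{13}$$

Let $G_k=H_k+\nu c(k)$. By (E1) and $c(k)\le1$, we have $G_k\ge\Psi_k/2$ on $\mathbf X$. By (E1) with $p=1$, we have $F+\nu\ge-\Psi_k/2$. Hence
$$G_{k+1}-G_k=\Psi_{k+1}-\Psi_k-\big(c(k)-c(k+1)\big)(F+\nu)\le\beta_k'G_k,$$
where $\beta_k'=2\beta_k+c(k)-c(k+1)$ is summable. Together with (13), this gives
$$G_{k+1}(\mathbf x(k+1))\le(1+\beta_k')G_k(\mathbf x(k))-\eta\|\Delta_k\|^2,$$
and summability follows. ∎

#### 2) A Lyapunov function

Using an optimizer as $\mathbf y$ in (12) leaves an error of order $c(k)^2$, which need not be summable. We use instead a point between an optimizer and a weighted average $\mathbf w(k)$ of past iterates. The weights are chosen so that the errors telescope.

Put $\Gamma=4\alpha^2$ and
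$$p_k=\frac1\Gamma\sum_{s<k}c(s),\qquad\lambda_k=c(k)p_k,\qquad\theta_k=\frac{c(k)^2}{\Gamma(1-\lambda_k)},\qquad\varphi_k=\frac{\lambda_k}{1-\lambda_k}.$$
Since $\sum_{s\le k}c(s)\le2\alpha\sqrt{k+1}$, we have
$$\lambda_k+c(k)^2/\Gamma=c(k)p_{k+1}\le1/2 .$$
This is where the hypothesis $c(k)=O(1/\sqrt k)$ enters. It shows that $\lambda_k,\theta_k\in[0,1/2]$. Direct computation and monotonicity of $c(k)$ give
$$p_{k+1}=(1-\theta_k)p_k+\frac{\theta_k}{c(k)},\qquad(1-\theta_k)(1-\lambda_k)=1-c(k)p_{k+1}\le1-\lambda_{k+1}.\tag{14}$$
Let $\rho_k=(1-\theta_k)p_k/p_{k+1}\in[0,1]$. By (14),
$$\varphi_{k+1}\rho_k^2\le\varphi_{k+1}\rho_k=\frac{c(k+1)p_k(1-\theta_k)}{1-\lambda_{k+1}}\le\varphi_k.\tag{15}$$

Set $e_k=E_k(\mathbf x(k+1),1/c(k))$. Starting from $\mathbf w(0)=\mathbf x(0)$ and $\bar E_0=\nu$, define
$$\mathbf w(k+1)=\rho_k\mathbf w(k)+(1-\rho_k)\mathbf x(k+1),\qquad\bar E_{k+1}=(1+2\beta_k)\big((1-\theta_k)\bar E_k+\theta_ke_k\big).$$
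Then $\mathbf w(k)\in\mathbf X$. Induction using (14), (E3) and (E1) shows that $0\le E_k(\mathbf w(k),p_k)\le\bar E_k$.

**Proposition 3.** *For every $\mathbf z\in\mathbf X^*$, the following non-negative sequence converges:*
$$U_k(\mathbf z)=\|\mathbf x(k)-\mathbf z\|^2+\varphi_k\|\mathbf x(k)-\mathbf w(k)\|^2+2\Gamma\bar E_k.\tag{16}$$

*Proof.* Take $\mathbf y=(1-\lambda_k)\mathbf z+\lambda_k\mathbf w(k)$ in (12). By (E2), $E_k(\mathbf y,1/c(k))\le E_k(\mathbf w(k),p_k)\le\bar E_k$. Therefore
$$H_k(\mathbf x(k+1))-H_k(\mathbf y)\ge c(k)^2(e_k-\bar E_k).$$
Also, for every $\mathbf x$,
$$\frac{\|\mathbf x-\mathbf y\|^2}{1-\lambda_k}=\|\mathbf x-\mathbf z\|^2+\varphi_k\|\mathbf x-\mathbf w(k)\|^2-\lambda_k\|\mathbf z-\mathbf w(k)\|^2 .$$
Divide (12) by $1-\lambda_k\ge1/2$, use $c(k)^2/(1-\lambda_k)=\Gamma\theta_k$, and add $2\Gamma\bar E_k$ to both sides. We obtain
$$\|\mathbf x(k+1)-\mathbf z\|^2+\varphi_k\|\mathbf x(k+1)-\mathbf w(k)\|^2+2\Gamma\big((1-\theta_k)\bar E_k+\theta_ke_k\big)\le U_k(\mathbf z)+2\|\Delta_k\|^2 .$$
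Since $\mathbf x(k+1)-\mathbf w(k+1)=\rho_k(\mathbf x(k+1)-\mathbf w(k))$, inequality (15) now gives
$$U_{k+1}(\mathbf z)\le(1+2\beta_k)\big(U_k(\mathbf z)+2\|\Delta_k\|^2\big).$$
Both $\beta_k$ and $\|\Delta_k\|^2$ are summable, so $U_k(\mathbf z)$ converges. ∎

### D. Proof of Theorem 2

Under Assumption 5, each $W_S(k)$ has a positive limit. All epochs therefore have length at most some $T$.

*Condition 1 implies condition 2*, because the problems in condition 2 satisfy Assumption 3.

*Condition 2 implies condition 3.* Part 3 of Theorem 1 gives $\sum_kc(k)=\infty$ and (3). For $r\le k/T$ we have $t_r\le k$, and so $\tau_r\ge c(t_r)\ge c(k)$. Taking $a=c(k)$ in (3) shows that $kc(k)^2$ is bounded.

*Condition 3 implies condition 1.* Condition (2) holds. By Proposition 3 the run is bounded, so it is a run of some $\mathcal P_R$. By Proposition 2(a), all its cluster points lie in $\mathbf X^*$. If $\mathbf z$ and $\mathbf z'$ are two of them, then
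$$U_k(\mathbf z)-U_k(\mathbf z')=\|\mathbf x(k)-\mathbf z\|^2-\|\mathbf x(k)-\mathbf z'\|^2$$
converges. Along the two corresponding subsequences its limits are $-\|\mathbf z-\mathbf z'\|^2$ and $\|\mathbf z-\mathbf z'\|^2$. Hence $\mathbf z=\mathbf z'$, and the run converges to an optimizer.

*The rate.* By (E1), $p\,\partial_pE_k=E_k-\nu+p^2\Psi_k\le3E_k$. Thus $E_k(\mathbf x,p)/p^3$ is non-increasing in $p>0$. Together with (13) and (E1), this gives
$$e_{k+1}\le E_{k+1}\big(\mathbf x(k+1),1/c(k+1)\big)\le(1+2\beta_k)\Big(\frac{c(k)}{c(k+1)}\Big)^3e_k .$$
Suppose that $\sqrt{k+1}\,c(k)$ stays between two positive constants. Then there is $M$ with $e_k\le Me_s$ whenever $k/2\le s\le k$. There is also $\chi>0$ with $\sum_{k/2\le s\le k}\theta_s\ge\chi$ for all $k$.

Unrolling $\bar E_{s+1}\ge(1-\theta_s)\bar E_s+\theta_se_s$ over this range gives
$$\bar E_{k+1}\ge\big(1-\exp(-\chi)\big)\,e_k/M .$$
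By Proposition 3, $\bar E_k$ is bounded, so $e_k$ is bounded. Then (E1) gives $\|\Pi\mathbf x(k+1)\|=O(c(k))$. Finally,
$$-\|\mathbf u\|\,\|\Pi\mathbf x(k+1)\|\le F(\mathbf x(k+1))\le c(k)e_k,$$
which proves (4). ∎

## V. Conclusion

The step sums over communication epochs determine exactly when the distributed proximal algorithm approaches the optimal set. They also give the optimal summability exponent for convergence to one optimizer. On fixed or slowly varying undirected networks, the exact threshold for non-increasing steps is $c(k)=O(1/\sqrt k)$.

For general networks a gap remains between the sufficient condition $\sum_r\tau_r^2<\infty$ and the necessary condition (3). Theorem 2 and Proposition 1 show that both behaviors occur within this gap. We do not know whether the step $1/\sqrt k$ guarantees convergence on fixed directed networks or on periodically switching ones.

## Appendix

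**Proof of Lemma 1.** The first statement holds because $\|A(k)\|\le1$ and proximal maps are non-expansive. Abbreviate $A=A(k)$, $\mathbf x=\mathbf x(k)$ and $\mathbf x^+=\mathbf x(k+1)$. With $\mathbf y=\mathbf z$, inequality (5) becomes
$$\|\mathbf x^+-\mathbf z\|^2+\|\mathbf x^+-A\mathbf x\|^2+2c(k)F(\mathbf x^+)\le\|A\mathbf x-\mathbf z\|^2 .$$
Double stochasticity gives
$$\|\mathbf x-\mathbf z\|^2-\|A\mathbf x-\mathbf z\|^2=\frac12\sum_{i,j,l}a_{ij}a_{il}\|x_j-x_l\|^2\ge\eta\sum_{i,j}a_{ij}\|x_i-x_j\|^2,$$
where we kept only the terms with $j=i$ or $l=i$. This proves (6).

For (7), inequality (5) gives $\|\mathbf x^+-\mathbf y\|^2\le(\|A\mathbf x-\mathbf y\|+Lc(k))\|\mathbf x^+-\mathbf y\|$. It remains to note that $\|A\mathbf x-\mathbf y\|\le\|\mathbf x-\mathbf y\|+\|A\mathbf y-\mathbf y\|$. ∎

**Proof of Lemma 2.** Let $\omega(R)$ be the supremum of $\operatorname{dist}(x_i,X_S)$ over all non-empty $S$, all $i\in S$, and all points $x_j\in X_j$, $j\in S$, whose pairwise distances are at most $R$. This function is finite and non-decreasing, and $\omega(0^+)=0$ by compactness. Under Assumption 4, $\omega(R)\le\kappa R$. Define
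$$b(R)=\sqrt m\,(R+\omega(R))+R,\qquad R_0=\varepsilon,\qquad R_{p+1}=8b(R_p),\qquad\Omega(\varepsilon)=R_{m^2}.$$
Then $\Omega$ is non-decreasing and $\Omega(0^+)=0$. Under Assumption 4, $\Omega(\varepsilon)\le K\varepsilon$ for a constant $K$.

*Clusters.* Take $\varepsilon=\varepsilon_r>0$. There are fewer than $m^2$ pairs of agents. So one of the intervals $(R_p,R_{p+1}]$, $0\le p<m^2$, contains none of the distances $\|x_i(t_r)-x_j(t_r)\|$. Write $R=R_p$ and $b=b(R)$. Since $2R\le8b$, being within distance $R$ at time $t_r$ is an equivalence relation on the agents.

For each class $S$, project the position of one member onto $X_S$, and let $y_i$ be the resulting point for all $i\in S$. Then $\mathbf y\in\mathbf X$ and $\|\mathbf x(t_r)-\mathbf y\|\le b-R$. Moreover, $\|y_i-y_j\|\ge6b$ for $i,j$ in different classes.

*The clusters do not move far.* Suppose that $\|\mathbf x(s)-\mathbf y\|\le b$ at some time $s$. For $i,j$ in different classes,
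$$\|x_i(s)-x_j(s)\|\ge\|y_i-y_j\|-2b\ge\tfrac23\|y_i-y_j\|\ge4b,\tag{17}$$
and hence $\|x_i(s)-x_j(s)\|^2\ge b\|y_i-y_j\|$. Since $y_i=y_j$ within a class,
$$\|A(s)\mathbf y-\mathbf y\|\le\sum_{i,j}a_{ij}(s)\|y_i-y_j\|\le q(s)/b .$$
Now $b\ge R\ge\sqrt{Q_r}+L\tau_r$. Induction on $k$ using (7) therefore gives
$$\|\mathbf x(k)-\mathbf y\|\le b-R+Q_r/b+L\tau_r\le b,\qquad t_r\le k\le t_{r+1}.$$

*There is only one cluster.* Otherwise a class would be a cut, with total flow at least $1$ during the epoch. Then (17) would give $Q_r\ge16b^2$, contradicting $Q_r\le b^2$. So $\mathbf y\in\mathbf X\cap\mathbf C$. As $b\le\Omega(\varepsilon_r)$, this proves the first statement, and also the second one under Assumption 4.

*Epochs of length at most $T$.* By Jensen's inequality, $\|A(k)\mathbf x(k)-\mathbf x(k)\|^2\le q(k)$, so $\|\mathbf x(k+1)-\mathbf x(k)\|\le2\sqrt{q(k)}$. Each agent therefore travels at most $2\sqrt{TQ_r}$ during the epoch.

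Every cut has total flow at least $1$. Hence some pair of agents on opposite sides of it is within distance $\sqrt{Q_r}$ at some time in the epoch. These pairs form a connected graph. All pairwise distances at times $t_r\le k\le t_{r+1}$ are thus at most $(m-1)(1+4\sqrt T)\sqrt{Q_r}$. ∎

**Proof of Lemma 3.** In a finite epoch, some cut $S$ has total flow less than $1$ before the last iteration. Since $W_S(k)\le m-1$, its total flow in the epoch is at most $m$. In an infinite epoch, some cut $S$ has total flow at most $1$.

By double stochasticity, the flows into and out of $S$ are equal. Averaging at time $k$ therefore changes $\sum_{i\in S}y_i$ by at most $2W_S(k)Y(k)$. Also $|\sum_{i\in S}v_i|\ge1$, so $\sum_{i\in S}(v_i+s_i(k))$ has constant sign and absolute value at least $1/2$. Summing (8) over $i\in S$ and $t\le k<t'$ gives
$$\frac12\sum_{k=t}^{t'-1}c(k)\le(2m+2m)\max_{t\le k\le t'}Y(k).\qquad∎$$
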